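# GeoScale: The Exact Price of Arbitrary Gradient Errors in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and its relatives average past gradients in the expectation that the errors in them cancel. Their analyses, however, usually assume that each error is conditionally unbiased. In this paper, we determine what cancellation alone is worth. Both the losses and the gradient errors are adversarial, and the errors are measured only by the 2-variation $V$ of their partial sums. For gradients bounded by $G$ on a ball of radius $R$, and for $V\le GT^{1-\alpha}$ with fixed $\alpha>0$, the minimax regret in high dimension is $\Theta(GR\sqrt T+RV\log T)$. When $V$ is unknown, the factor $\log T$ becomes $\log^{3/2}T$, and this too is optimal. The upper bounds are attained by GeoScale, which combines the annealing map of GeoAdaLer with moving averages at all dyadic time scales.

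## 1 Introduction

Adaptive gradient methods are commonly justified through regret [2, 3, 4, 5]. One bounds the regret on the observed gradients and then removes the gradient errors by taking an expectation. The second step needs each error to have mean zero given the past. It fails for cyclic data, correlated samples, stale gradients and deterministic rounding.

Such errors often cancel nonetheless. Eleh, Mwanza, Aguegboh and van Wyk [1] appeal to this when they build GeoAdaLer around one moving average, which is meant to separate the trend of the gradients from their fluctuations. They also recall the period-three example of Reddi et al. [4], in which the fluctuations cancel exactly and Adam still fails. We ask whether cancellation, with no probabilistic assumption, is enough for a suitably designed method.

Consider errors whose sum over any $n$ consecutive rounds has norm at most $\sqrt n$, the typical size for white noise. Adding up their norms gives only linear regret. We show that every learner that is a fixed function of the accumulated gradient has regret $\Omega(T^{2/3})$, whereas the optimal regret is
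$$\Theta(\sqrt T\log T).$$
Cancellation therefore replaces conditional unbiasedness at the cost of exactly one logarithm.

Our main result describes the full trade-off. Let $V\le GT^{1-\alpha}$ bound the 2-variation of the accumulated errors, and consider learners that guarantee regret $B$ on exact gradients. Up to constant factors and an additive $O(B)$, the best regret they can guarantee under such errors is
$$RV\log T\,\sqrt{\log\Big(e+\frac{RV\log T}{B}\Big)}.$$
One algorithm attains this for all $V$ at once, using $O(\log T)$ vectors of memory. Its guarantee holds for any norm and any compact convex domain with a strongly convex regularizer. We also show that the factor $\log T$ remains necessary for minimizing a single smooth convex function.

## 2 Related Work

Worst-case analyses of inexact gradients charge each error separately [6, 7]. In online learning this gives regret $O(GR\sqrt T+R\sum_t\|\xi_t\|)$, where $\xi_t$ is the error in round $t$. Zhang and Cutkosky [8] extend such bounds to unbounded domains. These bounds gain nothing from cancellation.

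Conditions on partial sums of errors go back to Kushner and Clark [9]. The closest regret bound we know is that of Denisov et al. [10] for gradient descent with correlated privacy noise. For partial sums of size $\sqrt t$, it is of order $T^{3/4}$. Lu et al. [11] and Koloskova et al. [12] use sums over windows to analyze gradient descent on a fixed smooth objective. Duchi et al. [13] and Dorfman and Levy [14] treat a fixed objective with mixing data, the latter without knowing the mixing time. Our losses change adversarially and our errors have no distribution.

Several ingredients are borrowed.

- **The algorithm.** It modifies dual averaging [15]. We take the annealing map from [1], but use none of that paper's convergence claims. Averages at several time scales appear in [16, 17], and step sizes driven by the movement of the iterates appear in [19].
- **The upper bounds.** Lemma 1 is in the spirit of Zames–Falb multipliers [18]. Lemma 2 is an endpoint estimate in the style of Young integration [21]. The passage from regret to acceleration is standard [24].
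- **The lower bounds.** We combine resisting oracles [23] with the logarithmic growth of the triangular part of the Hilbert matrix [22], which is familiar from the Rademacher–Menshov theorem. Even-Dar et al. [20] found a different limitation of learners that depend only on cumulative losses.

## 3 Mathematical Formulation

### 3.1 Online Optimization with Arbitrary Errors

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $X$ be compact and convex. In round $t=1,\dots,T$, with $T\ge2$, the learner plays $x_t\in X$ and incurs a convex loss $f_t(x_t)$. It observes only
$$g_t=\ell_t+\xi_t,\qquad \ell_t\in\partial f_t(x_t),\quad \|\ell_t\|_*\le G.$$
The errors $\xi_t$ are arbitrary. Regret is measured on the true losses:
$$\mathrm{Reg}(T)=\max_{u\in X}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

For an interval $I$ of rounds, write $\xi_I=\sum_{t\in I}\xi_t$. The 2-variation of the partial sums is
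$$\mathcal V(\xi)=\max\Big\{\Big(\sum_i\|\xi_{I_i}\|_*^2\Big)^{1/2}:\ I_1,I_2,\dots\text{ disjoint intervals}\Big\}.$$
This is a norm on sequences. The following properties are immediate.

1. $\mathcal V(\xi)^2\le\max_I\|\xi_I\|_*\cdot\sum_t\|\xi_t\|_*$. In particular, $\mathcal V(\xi)\le\sum_t\|\xi_t\|_*$.
2. If $\|\xi_I\|_*\le\sigma\sqrt{|I|}$ for every $I$, then $\mathcal V(\xi)\le\sigma\sqrt T$.
3. If $\xi^{(1)},\xi^{(2)},\dots$ are restrictions of $\xi$ to disjoint intervals, then $\sum_i\mathcal V(\xi^{(i)})^2\le\mathcal V(\xi)^2$.

### 3.2 The Annealing Map

Fix a continuous function $\Phi:X\to[0,R^2]$ that is 1-strongly convex for $\|\cdot\|$ and has minimum $0$. Then $X$ has diameter at most $\sqrt8R\le3R$. For $\lambda>0$, define
$$Z_\lambda(m)=\arg\min_{z\in X}\{\langle m,z\rangle+\lambda\Phi(z)\}.$$

**Proposition 1.** *On the Euclidean ball of radius $R$, one may take $\Phi(z)=R\big(R-\sqrt{R^2-\|z\|^2}\big)$, and then*
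$$Z_\lambda(m)=-R\,\frac{m}{\sqrt{\|m\|^2+\lambda^2R^2}}.$$

*Proof.* The Hessian of $\Phi$ dominates the identity. Up to a constant, the objective is the inner product of $(m,-\lambda R)$ with the point $(z,\sqrt{R^2-\|z\|^2})$ of a hemisphere. It is smallest when these vectors point in opposite directions. ∎

Thus $\|Z_\lambda(m)\|=R\cos\theta$, where $\theta$ is the angle between the normal $(-m,\lambda R)$ and the horizontal hyperplane. This is the annealing factor of [1] with stability term $\lambda^2R^2$. On the simplex with the $\ell_1$ norm, the entropy regularizer gives $R=\sqrt{\log d}$.

### 3.3 GeoScale

Let $J=\lceil\log_2T\rceil$ and $\rho_j=2^{-j}$ for $0\le j\le J$. For any sequence $v_0,v_1,\dots$, define the moving averages
$$v^{[j]}_0=v_0,\qquad v^{[j]}_t=(1-\rho_j)v^{[j]}_{t-1}+\rho_jv_t.$$
Note that $v^{[0]}=v$. Set $c_j=\rho_j/(2J)$ for $j\ge1$ and $c_0=1-\sum_{j\ge1}c_j$. Then
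$$\sum_{j=0}^Jc_j=1,\qquad c_0\ge\frac12,\qquad\sum_{j=0}^J\frac{c_j}{\rho_j}\le\frac32.\tag{1}$$

> **Algorithm 1: GeoScale**
>
> **Require:** $\lambda>0$. Set $m_0=0$, $z_0=Z_\lambda(0)$ and $E_0=0$.
>
> **For** $t=1,2,\dots$:
> 1. Play $x_t=z_{t-1}$ and receive $g_t$.
> 2. Set $m_t=g_t+\sum_{j=0}^Jc_j\,m^{[j]}_{t-1}$.
> 3. Set $z_t=Z_\lambda(m_t)$.
> 4. Set $E_t=E_{t-1}+\sum_{j=1}^Jc_j\|z_t-z^{[j]}_{t-1}\|^2$.

The quantity $E_t$ records the oscillation of the iterates over all time scales. Step 2 makes oscillation reduce the regret on the observed gradients. We will see that this reduction pays for correlation between the iterates and the errors.

#### 3.3.1 AdaGeoScale

The same reduction can pay for a larger stability term. This lets the method adapt to errors that it cannot observe.

> **Algorithm 2: AdaGeoScale**
>
> **Require:** $B>0$.
>
> **For** epochs $i=1,2,\dots$, until $T$ rounds have been played:
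> 1. Start a fresh copy of GeoScale with $\lambda_i=2^{i-1}B/R^2$ and the same $J$.
> 2. End the epoch after the first round in which this copy has $E_t\ge8R^2$.

## 4 Relationship to the AdaGrad Family

GeoScale differs from the AdaGrad family and from GeoAdaLer in three ways.

(a) The annealed vector is a position, as in dual averaging, rather than an increment.

(b) The stability term grows when the iterates oscillate. No squared gradients are accumulated.

(c) The momentum is fed back through averages at every time scale.

The next theorem shows that the accumulated gradient alone is not enough. It covers follow-the-regularized-leader with any fixed regularizer and learning rate, and in particular Algorithm 1 with Step 2 replaced by $m_t=m_{t-1}+g_t$. It does not cover time-varying learning rates.

**Theorem 1.** *Let $X=[-1,1]$ and $G=1$, and let $x_t=F(g_1+\dots+g_{t-1})$ for any function $F$, which may depend on $T$.*

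*(a) The worst-case regret under errors satisfying $|\xi_I|\le\sqrt{|I|}$ for all $I$ is $\Omega(T^{2/3})$.*

*(b) If the regret on exact gradients is $O(\sqrt T)$, then errors with $\mathcal V(\xi)=O(T^{3/4})$ can cause regret $\Omega(T)$.*

*Proof.* We use linear losses, padded with zeros at the end. Let the integer $B\ge1$ bound the regret on exact gradients. We may assume $B\le T/24$.

Feeding the gradient $1$ for $2B+1$ rounds gives $\sum_{n=0}^{2B}(F(n)+1)\le B$. Hence $F(p)<-1/2$ for some integer $p\in[0,2B]$. Likewise, $F(q)>1/2$ for some integer $q\in[-2B,0]$.

Fix $s\in(0,1]$. Move the accumulated gradient to $q$ using exact unit gradients, which incurs loss at least $-2B$. Then repeat the following cycle.

1. For $B$ rounds, use $\ell_t=s$ and $g_t=0$.
2. Move to $p$ using exact unit gradients.
3. For $B$ rounds, use $\ell_t=-s$ and $g_t=0$.
4. Move back to $q$ using exact unit gradients.

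Steps 2 and 4 together incur loss $F(q)-F(p)>0$. Steps 1 and 3 together incur at least $sB$. A cycle takes at most $10B$ rounds, so at least $T/(20B)$ cycles fit. The regret against $0$ is therefore at least $sT/20-2B$, while
$$|\xi_I|\le s\min\{|I|,B\}\le s\sqrt{B|I|}.$$
For (a), take $s=B^{-1/2}$. If $B$ also bounds the regret under these errors, then $B\ge(T/60)^{2/3}$. For (b), take $s=1$. ∎

## 5 Convergence Analysis

Throughout, $C$ denotes an absolute constant. The proofs are in the appendices.

### 5.1 Adversarial Setting

**Theorem 2.** *Run AdaGeoScale with $B\ge GR\sqrt T$.*

*(a) For all losses and errors, with $A=10JR\,\mathcal V(\xi)$,*
$$\mathrm{Reg}(T)\le\tfrac72B+A\sqrt{1+2\log_2\max\{1,A/B\}}.$$
*In particular, the choice $B=GR\sqrt T$ gives*
$$\mathrm{Reg}(T)\le4GR\sqrt T+CR\,\mathcal V(\xi)\log^{3/2}T.\tag{2}$$

*(b) Suppose $\|g_t\|_*\le G$ for all $t$. Then, simultaneously for every sequence $\zeta$ and every $u\in X$,*
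$$\Big|\sum_{t=1}^T\langle\zeta_t,x_t-u\rangle\Big|\le CR\,\mathcal V(\zeta)\log^{3/2}T.$$

Part (b) is a property of the trajectory alone. The iterates cannot correlate strongly with a cancelling sequence, even one chosen after the whole run has been seen. It is a deterministic substitute for the usual martingale argument.

The next theorem shows that both logarithmic factors in part (a) are necessary.

**Theorem 3.** *Fix $\alpha\in(0,1/2]$ and let $T\ge T_0(\alpha)$. Let $X$ be the Euclidean ball of radius $R$ in dimension $d\ge2T$. Let $0<V\le GT^{1-\alpha}$, and put*
$$W=\frac{\alpha RV\log T}{8\pi}.$$
*Suppose a possibly randomized learner has expected regret at most $B$ on every sequence of $G$-Lipschitz linear losses with exact gradients, where $GR\le B\le W$. Then there are fixed sequences of such losses and of errors, with*
$$\mathcal V(\xi)\le V\qquad\text{and}\qquad\|\xi_I\|\le2V\sqrt{|I|/T}\ \text{ for all }I,$$
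*on which its expected regret is at least $W\sqrt{\lfloor\log_2(1+W/B)\rfloor}$.*

Consider the learners whose regret on exact gradients is at most $B$. Let $\mathcal R(B,V)$ be the smallest worst-case regret they achieve under errors with $\mathcal V(\xi)\le V$.

**Corollary 1.** *Let $X$, $T$ and $V$ be as in Theorem 3. The constants in (a) and (b) depend only on $\alpha$.*

*(a) For every $B\ge4GR\sqrt T$,*
$$B+\mathcal R(B,V)=\Theta\left(B+RV\log T\sqrt{\log\Big(e+\frac{RV\log T}{B}\Big)}\right).$$

*(b) When $V$ is known, the minimax regret is $\Theta(GR\sqrt T+RV\log T)$.*

*(c) Fix $\varepsilon\in(0,1/2)$. If a learner guarantees $\mathrm{Reg}(T)\le GRT^{1-\varepsilon}+\Lambda R\,\mathcal V(\xi)$ for all errors, then $\Lambda=\Omega_\varepsilon(\log^{3/2}T)$.*

Thus the exponent $3/2$ in (2) cannot be lowered, even by accepting polynomially worse regret on exact gradients.

### 5.2 Deterministic Setting

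Now let $f$ be a fixed convex function with an $L$-Lipschitz gradient. A method makes $T$ queries $y_t$, receives $\nabla f(y_t)+\xi_t$, and outputs $\hat x\in X$. It may repeat queries in order to cancel errors. The logarithm survives even this freedom.

**Theorem 4.** *Suppose $\mathcal V(\xi)\le V$.*

*(a) Given $L$ and $V$, the accelerated form of GeoScale in Appendix D satisfies*
$$f(\hat x)-\min_Xf\le\frac{12LR^2}{T^2}+\frac{16JRV}{T}.$$

*(b) Fix $\alpha\in(0,1/2]$. Let $T\ge T_0(\alpha)$ and $V\le LRT^{1-\alpha}$. On the Euclidean ball of radius $R$ in dimension $d\ge5T$, every deterministic method has worst-case error*
$$\Omega_\alpha\Big(\frac{LR^2}{T^2}+\frac{RV\log T}{T}\Big).$$

For comparison, independent noise of variance $\sigma^2$ allows the rate $LR^2/T^2+\sigma R/\sqrt T$ [24]. At $V=\sigma\sqrt T$, the noise term in Theorem 4 is larger by a factor of order $\log T$.

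### 5.3 Stochastic and Delayed Settings

Inequality (2) holds on every sample path, so one algorithm covers many feedback models without being told which one applies.

**Corollary 2.** *Run AdaGeoScale with $B=GR\sqrt T$.*

*(a) Suppose $\mathbb E\|\xi_I\|_*^p\le\sigma^p|I|^{pH}$ for all $I$, where $1\le p\le2$ and $H\ge1/p$. Then*
$$\mathbb E\,\mathrm{Reg}(T)\le4GR\sqrt T+C\sigma RT^H\log^{5/2}T.$$

*(b) Suppose each $\ell_t$ is delivered over rounds $t,\dots,t+\tau$, with $\tau\ge1$, in arbitrary nonnegative fractions summing to one. If the learner sees only the total arriving in each round, then*
$$\mathrm{Reg}(T)\le CGR\sqrt{\tau T}\log^{3/2}T.$$

*(c) With exact gradients, every lag $\tau\ge1$ satisfies*
$$\sum_{t>\tau}\|x_t-x_{t-\tau}\|\le CR\sqrt{\tau T}\log^{3/2}T.$$

Part (a) allows heavy tails and long-range dependence. In Euclidean space it also covers errors of bounded variance that are merely centered and uncorrelated. Part (b) needs neither time stamps nor knowledge of $\tau$.

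## 6 Conclusion

We have determined the regret of online convex optimization when gradient errors are controlled only through the 2-variation of their partial sums. Giving up conditional unbiasedness costs a factor $\log T$. Not knowing the amount of error costs a further $\sqrt{\log T}$. An annealing map driven by moving averages at all dyadic scales attains both limits. Our lower bounds use Euclidean spaces of high dimension, and we leave open how the logarithms behave when the dimension is fixed.

## A Main Lemmas

Both lemmas concern a run of GeoScale for $n\le T$ rounds on arbitrary inputs $g_t$, and an arbitrary $u\in X$. Write
$$d^j_t=z_t-z^{[j]}_{t-1},\qquad Q_j=\sum_{t=1}^n\|d^j_t\|^2.$$
Then $E_n=\sum_{j\ge1}c_jQ_j$ and $Q_0=\sum_t\|z_t-z_{t-1}\|^2$.

**Lemma 1 (Oscillation reduces regret).**
$$\sum_{t=1}^n\langle g_t,z_t-u\rangle\le\frac32\lambda R^2-\frac\lambda2E_n-\frac\lambda4Q_0.$$

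*Proof.* Define
$$\psi_t=\langle m_t,u-z_t\rangle+\lambda\Phi(u)-\lambda\Phi(z_t).$$
Then $\psi_t\ge0$ by the definition of $z_t$, and $\psi_0=\lambda\Phi(u)\le\lambda R^2$. Since $z_s$ minimizes a $\lambda$-strongly convex function,
$$\langle m_s,z_t\rangle+\lambda\Phi(z_t)\ge\langle m_s,z_s\rangle+\lambda\Phi(z_s)+\frac\lambda2\|z_t-z_s\|^2.$$
Equivalently,
$$\langle m_t-m_s,z_t-u\rangle\le\psi_s-\psi_t-\frac\lambda2\|z_t-z_s\|^2.$$

The average $v^{[j]}_{t-1}$ is a convex combination of $v_0,\dots,v_{t-1}$, with weights that do not depend on $v$. Average the last inequality over $s$ with these weights and apply Jensen's inequality:
$$\langle m_t-m^{[j]}_{t-1},z_t-u\rangle\le\psi^{[j]}_{t-1}-\psi_t-\frac\lambda2\|d^j_t\|^2=\frac{\psi^{[j]}_{t-1}-\psi^{[j]}_t}{\rho_j}-\frac\lambda2\|d^j_t\|^2.$$
Multiply by $c_j$ and sum over $j$. By Step 2 of the algorithm, the left side becomes $\langle g_t,z_t-u\rangle$. Summing over $t$ and using $\psi^{[j]}_n\ge0$ gives
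$$\sum_t\langle g_t,z_t-u\rangle\le\psi_0\sum_{j=0}^J\frac{c_j}{\rho_j}-\frac\lambda2\sum_{j=0}^Jc_jQ_j.$$
The claim follows from (1). ∎

**Lemma 2 (Correlation requires oscillation).** *For every sequence $\zeta_1,\dots,\zeta_n$,*
$$\Big|\sum_{t=1}^n\langle\zeta_t,z_t-u\rangle\Big|\le\big(J\sqrt{E_n}+6R\big)\,\mathcal V(\zeta).$$
*The same bound holds with $z_{t-1}$ in place of $z_t$.*

*Proof.* Set $\zeta_t=0$ for $t>n$. Decompose
$$z_t-u=\big(z^{[J]}_t-u\big)+\sum_{j=1}^Jw^j_t,\qquad w^j_t=z^{[j-1]}_t-z^{[j]}_t.$$
The first term has norm at most $3R$ and changes by at most $3R\rho_J\le3R/T$ per round. Every partial sum of $\zeta$ has norm at most $\mathcal V(\zeta)$. Summation by parts therefore bounds its contribution by $6R\,\mathcal V(\zeta)$.

Fix $j\ge1$ and put $\rho=\rho_{j-1}=2\rho_j$. Subtracting the recursions for the two averages gives
$$w^j_0=0,\qquad w^j_t=(1-\rho)w^j_{t-1}+\rho_jd^j_t.$$
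Hence $\sum_t\langle\zeta_t,w^j_t\rangle=\rho_j\sum_{s=1}^n\langle q_s,d^j_s\rangle$, where, with the convention $0^0=1$,
$$q_s=\sum_{t\ge s}(1-\rho)^{t-s}\zeta_t=\sum_{r\ge1}\rho(1-\rho)^{r-1}\zeta_{[s,s+r)}.$$

For fixed $r$, the intervals $[s,s+r)$ split into $r$ families of disjoint intervals. Thus $\sum_s\|\zeta_{[s,s+r)}\|_*^2\le r\,\mathcal V(\zeta)^2$. The weights $\rho(1-\rho)^{r-1}$ form a probability distribution with mean $1/\rho$, so Jensen's inequality gives
$$\sum_s\|q_s\|_*^2\le\mathcal V(\zeta)^2/\rho.$$
By the Cauchy–Schwarz inequality,
$$\Big|\sum_t\langle\zeta_t,w^j_t\rangle\Big|\le\mathcal V(\zeta)\sqrt{\rho_jQ_j/2}=\mathcal V(\zeta)\sqrt{Jc_jQ_j}.$$
A second application gives $\sum_{j=1}^J\sqrt{Jc_jQ_j}\le J\sqrt{E_n}$, which proves the first claim.

For $z_{t-1}$, the summation by parts is unchanged. Since $w^j_0=0$, the remaining terms are handled by applying the same estimate to the shifted sequence $(\zeta_{t+1})$. ∎

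## B Proof of Theorem 2 and Corollary 2

**Proof of Theorem 2.** Let $N$ be the number of nonempty epochs. For a round $t$, let $z_t$ and $\lambda(t)$ denote the point computed and the parameter used by the copy of GeoScale active in that round.

One round increases $E$ by at most $8R^2\sum_{j\ge1}c_j\le4R^2$. Hence $E\le12R^2$ in every epoch. Apply Lemma 2 in each epoch and note that $J\sqrt{12}+6\le10J$. Property 3 and the Cauchy–Schwarz inequality then give, for every $\zeta$,
$$\Big|\sum_{t=1}^T\langle\zeta_t,z_t-u\rangle\Big|\le10JR\sqrt N\,\mathcal V(\zeta).\tag{3}$$
The same holds with $x_t$ in place of $z_t$.

Each of the first $N-1$ epochs ends with $E\ge8R^2$. Summing Lemma 1 over the epochs yields
$$\sum_{t=1}^T\Big(\langle g_t,z_t-u\rangle+\frac{\lambda(t)}4\|z_t-x_t\|^2\Big)\le-\frac52\sum_{i<N}2^{i-1}B+\frac32\,2^{N-1}B=\frac52B-2^{N-1}B.\tag{4}$$

(a) By convexity,
$$f_t(x_t)-f_t(u)\le\langle g_t,z_t-u\rangle-\langle\xi_t,z_t-u\rangle+\langle\ell_t,x_t-z_t\rangle.$$
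The last term is at most $G^2/\lambda(t)+\lambda(t)\|z_t-x_t\|^2/4$. Moreover, $\sum_tG^2/\lambda(t)\le G^2R^2T/B\le B$. Together with (3) and (4), this gives
$$\mathrm{Reg}(T)\le\tfrac72B+A\sqrt N-2^{N-1}B.$$
If $A\sqrt N\le2^{N-1}B$, we are done. Otherwise, $\sqrt N\le2^{(N-1)/2}$ implies $2^{(N-1)/2}<A/B$. So $N<1+2\log_2(A/B)$, and the bound follows.

For (2), note that the regret never exceeds $3GRT$. If $A>3GRT$, then (2) is immediate. Otherwise $A/B\le3\sqrt T$, and (2) follows from the bound just proved.

(b) The left side of (4) is at least $-3GRT$. Hence $2^N\le5+6\sqrt T$. Insert this in (3). ∎

**Proof of Corollary 2.** (a) Every interval is a disjoint union of dyadic intervals, with at most two of each length. Let $\mathcal D_j$ be the family of dyadic intervals of length $2^j$ contained in $[1,T]$. Minkowski's inequality and $p\le2$ give
$$\mathcal V(\xi)\le\sqrt2\sum_{j:\,2^j\le T}\Big(\sum_{I\in\mathcal D_j}\|\xi_I\|_*^p\Big)^{1/p}.$$
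By Jensen's inequality, each summand has expectation at most $\sigma(T2^{j(pH-1)})^{1/p}\le\sigma T^H$. Now take expectations in (2).

(b) Only gradients in transit at an endpoint of $I$ contribute to $\xi_I$, so $\|\xi_I\|_*\le2G\tau$. Also $\sum_t\|\xi_t\|_*\le2GT$. Property 1 gives $\mathcal V(\xi)\le2G\sqrt{\tau T}$, and (2) applies.

(c) For $\tau<t\le T$, choose $v_t$ with $\|v_t\|_*\le1$ and $\langle v_t,x_t-x_{t-\tau}\rangle=\|x_t-x_{t-\tau}\|$. Set $v_t=0$ otherwise, and let $\zeta_t=v_t-v_{t+\tau}$. Then $\sum_t\langle\zeta_t,x_t-u\rangle$ is the sum to be bounded. Property 1 gives $\mathcal V(\zeta)\le2\sqrt{\tau T}$, and Theorem 2(b) applies. ∎

## C Proof of Theorem 3 and Corollary 1

**Proof of Theorem 3.** By scaling, let $G=R=1$. On fixed sequences of linear losses and errors, a randomized learner has the same expected regret as the deterministic learner that plays its mean. We may therefore assume that the learner is deterministic. Padding with zeros shows that
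$$\sum_{t\le n}\langle g_t,x_t-u\rangle\le B\tag{5}$$
for every $n\le T$ and $\|u\|\le1$, whenever all $\|g_t\|\le1$.

Set
$$k=\lceil T^\alpha\rceil,\quad N=\lfloor\log_2(1+W/B)\rfloor,\quad b=\Big\lfloor\frac T{2Nk}\Big\rfloor,\quad\gamma=\frac1{2\sqrt k},\quad s=\frac V{b\sqrt{Nk}}.$$
Here $1\le N=O(\log T)$. For $T\ge T_0(\alpha)$ we have
$$Nkb\ge T/4,\qquad s\le4T^{-\alpha}\sqrt{Nk}\le1,\qquad W/\gamma\le T/2.$$

*Step 1: the observations.* We simulate the learner through $N$ phases, each with $k$ stages. At the start of stage $n$ of phase $i$, choose a unit vector $e_{i,n}$ orthogonal to all earlier plays and all previously chosen vectors. This is possible because $d\ge2T$. Each round $t$ of the stage is of one of two kinds.

- It is *quiet* if $\langle e_{i,m},x_t\rangle\le-\gamma$ for all $m\le n$. We then return $g_t=0$.
- Otherwise it is *active*. We then return $g_t=e_{i,m}$ for some $m\le n$ with $\langle e_{i,m},x_t\rangle>-\gamma$.

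The stage ends after $b$ quiet rounds. After the last phase, all observations and losses are zero.

*Step 2: all phases finish.* Let $a_i$ be the number of active rounds of phase $i$ that occur by time $T$. Apply (5) at the end of phase $i$, or at time $T$ if that phase is unfinished. Use the comparator $u=-k^{-1/2}\sum_me_{i,m}$, where the sum runs over the vectors chosen in that phase.

An active round of phase $i$ contributes at least $-\gamma+k^{-1/2}=\gamma$. An active round of an earlier phase contributes at least $-\gamma$. Hence $a_i\le B/\gamma+\sum_{i'<i}a_{i'}$, and by induction
$$\sum_ia_i\le(2^N-1)B/\gamma\le W/\gamma\le T/2.\tag{6}$$
The phases need only $Nkb\le T/2$ quiet rounds, so all of them finish by time $T$.

*Step 3: the true losses.* Define
$$h_{i,n}=\frac1\pi\sum_{\substack{1\le m\le k\\ m\ne n}}\frac{e_{i,m}}{m-n}.$$
Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(m-n)$ has operator norm at most $\pi$. Since the vectors $e_{i,m}$ are orthonormal,
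$$\Big\|\sum_{i,n}w_{i,n}h_{i,n}\Big\|^2\le\sum_{i,n}w_{i,n}^2\tag{7}$$
for all real coefficients $w_{i,n}$.

Let $\ell_t=g_t$ in active rounds, and let $\ell_t=s\,h_{i,n}$ in the quiet rounds of stage $n$ of phase $i$. Put $\xi_t=g_t-\ell_t$. By (7), $\|\ell_t\|\le1$. These sequences are now fixed, and on them the learner repeats the simulated run.

*Step 4: the errors cancel.* Given an interval $I$, let $w_{i,n}\le b$ count its quiet rounds in stage $n$ of phase $i$. By (7),
$$\|\xi_I\|^2\le s^2\sum_{i,n}w_{i,n}^2\le s^2b\cdot\#\{\text{quiet rounds in }I\}.$$
Summing over disjoint intervals gives $\mathcal V(\xi)^2\le s^2b\cdot Nkb=V^2$. Also $s^2b=V^2/(Nkb)\le4V^2/T$, which gives the stated bound on $\|\xi_I\|$.

*Step 5: the regret.* In a quiet round of stage $n$ of phase $i$, we have $\langle e_{i,m},x_t\rangle\le-\gamma$ for $m<n$ and $\langle e_{i,m},x_t\rangle=0$ for $m>n$. Therefore
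$$\langle\ell_t,x_t\rangle\ge\frac{s\gamma}\pi\sum_{m<n}\frac1{n-m}\ge\frac{s\gamma}\pi\log n.$$
Since $k!\ge k^{k/2}$, the quiet rounds incur total loss at least
$$Nb\cdot\frac{s\gamma}\pi\cdot\frac k2\log k=\frac{V\sqrt N\log k}{4\pi}\ge2W\sqrt N.$$
By (6), the active rounds incur total loss at least $-W$. The regret against $u=0$ is thus at least $W\sqrt N$. ∎

**Proof of Corollary 1.** (a) For the upper bound, apply Theorem 2(a) with parameter $B/4$. The lower bound is Theorem 3 when $B\le W$. When $B>W$, the right side is $O_\alpha(B)$, so there is nothing to prove.

(b) For the upper bound, apply Theorem 2(a) with parameter $GR\sqrt T+10JRV$. Conversely, let $B$ be a learner's worst-case regret under errors with $\mathcal V(\xi)\le V$. Exact gradients of norm $G$, each orthogonal to the current mean play and to the earlier gradients, show that $B\ge GR\sqrt T$. If $B<W$, Theorem 3 would give regret at least $W>B$, a contradiction. Hence $B\ge W$.

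With $\alpha=1/2$ and $V=G\sqrt T/2$, the same argument applies to the class of errors with $\|\xi_I\|\le G\sqrt{|I|}$. Together with property 2, this gives the rate $\Theta(GR\sqrt T\log T)$ stated in the introduction.

(c) Apply Theorem 3 with $\alpha=\varepsilon/2$, $V=GT^{1-\varepsilon/2}$ and $B=GRT^{1-\varepsilon}$. It gives $B+\Lambda RV=\Omega_\varepsilon(RV\log^{3/2}T)$, while $B\le RV$. ∎

## D Proof of Theorem 4

### D.1 Upper Bound

Let $A_t=t(t+1)/2$, $\lambda=4L+JTV/R$ and $\bar x_0=z_0$. In round $t$, query
$$y_t=\frac{A_{t-1}\bar x_{t-1}+tz_{t-1}}{A_t}.$$
Give GeoScale the input $t(\nabla f(y_t)+\xi_t)$ to obtain $z_t$, and set
$$\bar x_t=\frac{A_{t-1}\bar x_{t-1}+tz_t}{A_t}.$$
The output is $\hat x=\bar x_T$.

We have $\bar x_t-y_t=t(z_t-z_{t-1})/A_t$ and $t^2\le2A_t$. Smoothness at $y_t$, followed by convexity, gives for every $u\in X$
$$A_tf(\bar x_t)\le A_{t-1}f(\bar x_{t-1})+tf(u)+t\langle\nabla f(y_t),z_t-u\rangle+L\|z_t-z_{t-1}\|^2.$$
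The sequence $(t\xi_t)$ is the sum of the restrictions of $\xi$ to $[s,T]$ for $s=1,\dots,T$. Its $\mathcal V$-norm is therefore at most $TV$. Sum over $t$ and apply Lemmas 1 and 2. Since $\lambda\ge4L$, the terms in $Q_0$ have a nonpositive sum, so
$$A_T\big(f(\hat x)-f(u)\big)\le\frac32\lambda R^2-\frac\lambda2E_T+TV\big(J\sqrt{E_T}+6R\big).$$
Moreover,
$$JTV\sqrt{E_T}-\frac\lambda2E_T\le\frac{(JTV)^2}{2\lambda}\le\frac{JTVR}2.$$
The right side of the previous inequality is thus at most $6LR^2+8JTVR$. Dividing by $A_T\ge T^2/2$ proves (a). ∎

### D.2 Lower Bound

With exact gradients, deterministic methods in this dimension have worst-case error $\Omega(LR^2/T^2)$ [23]. It remains to prove the second term. By scaling, let $L=R=1$, and assume $V>0$. Set
$$k=\lfloor(T^\alpha/4)^{1/3}\rfloor,\qquad b=\lceil T/k\rceil,\qquad\delta=\frac1{12k^{3/2}},\qquad s=\frac{V\sqrt k}{15T}.$$
We allow the method $kb\le2T$ queries, divided into $k$ blocks of length $b$.

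*Step 1: the objective.* For orthonormal vectors $e_1,\dots,e_{2k}$ to be chosen below, let
$$p_i=\sum_{r=0}^{k-1}\frac{e_{i+r}}{r+1},\qquad w_i(x)=\langle p_i,x\rangle-i\delta\qquad(1\le i\le k+1).$$
With $\mu$ ranging over probability vectors, define
$$f(x)=s\max_\mu\Big\{\sum_i\mu_iw_i(x)-\frac\delta2\|\mu\|^2\Big\}.$$
This function is convex. The maximizer $\mu(x)$ is the projection of $w(x)/\delta$ onto the simplex, and $\nabla f(x)=s\sum_i\mu_i(x)p_i$. Projection is nonexpansive and $\sum_i\|p_i\|^2\le4k$. Hence $\nabla f$ has Lipschitz constant at most $4ks/\delta\le4Vk^3/T\le1$.

For $n\le k$, choose $e_n$ at the end of block $n$, orthogonal to the earlier vectors and to all queries so far. Choose $e_{k+1},\dots,e_{2k}$ last, orthogonal also to the output.

A query $y$ in block $n$ is then orthogonal to $e_m$ for all $m\ge n$. So $\mu(y)$ is determined by $y$ and $e_1,\dots,e_{n-1}$. For $i>n$ we have $w_i(y)\le w_n(y)-\delta$. The projection has the form $\mu_i=\max\{w_i/\delta-\beta,0\}$ for a scalar $\beta$, so $\mu_i>0$ would force $\mu_n>1$. Thus $\mu_i(y)=0$ for $i>n$.

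*Step 2: the errors.* For a query $y_t$ in a block $n\le m$, let $\kappa_{t,m}=\langle\nabla f(y_t),e_m\rangle$. Set $\kappa_{t,m}=0$ for all other integers $t$. By Step 1, $0\le\kappa_{t,m}\le s/(m-n+1)$. Writing $t=mb+1-r$, we have $m-n+1\ge\max\{1,r/b\}$. Therefore
$$0\le\kappa_{mb+1-r,m}\le\frac{2sb}{b+r}\qquad(r\ge1).\tag{8}$$

Define $\xi_t$ in the span of $e_1,\dots,e_{2k}$ by
$$\langle\xi_t,e_m\rangle=\begin{cases}-\kappa_{t,m},&t\le mb,\\ \kappa_{2mb+1-t,\,m},&t>mb.\end{cases}$$
The oracle thus withholds coordinate $m$ until time $mb$ and then repays it in reverse order. Each response in block $n$ is a combination of $e_1,\dots,e_{n-1}$, with coefficients determined by the current and earlier values of $\mu$. The delayed choice of the vectors is therefore consistent.

*Step 3: the errors cancel.* By construction,
$$\langle\xi_{[1,t]},e_m\rangle=-\sum_{r>|t-mb|}\kappa_{mb+1-r,m}.$$
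Let $I=(t_0,t_1]$, $\Delta=|I|/b$ and $a_m=\min\{|t_0/b-m|,|t_1/b-m|\}$. Subtracting the formulas at the two endpoints and using (8) gives
$$|\langle\xi_I,e_m\rangle|\le2sb\log\Big(1+\frac\Delta{1+a_m}\Big).$$
For each integer $q\ge1$, at most four values of $m$ have $1+a_m\in[q,q+1)$. Since $\int_0^\infty\log^2(1+1/v)\,dv=\pi^2/3$,
$$\|\xi_I\|^2\le16s^2b^2\sum_{q\ge1}\log^2(1+\Delta/q)\le\frac{16\pi^2}3s^2b^2\Delta\le53s^2b|I|.$$
Hence $\mathcal V(\xi)^2\le53s^2kb^2\le212s^2T^2/k\le V^2$.

*Step 4: the optimization error.* The output is orthogonal to $p_{k+1}$. Taking $\mu$ concentrated on index $k+1$ gives
$$f(\hat x)\ge-s\big(k+\tfrac32\big)\delta\ge-\frac s{4\sqrt k}.$$
Let $H_k=\sum_{r=1}^k1/r$. The unit vector $u=-(2k)^{-1/2}\sum_me_m$ satisfies $\langle p_i,u\rangle=-H_k/\sqrt{2k}$ for every $i$, so $f(u)\le-sH_k/\sqrt{2k}$. Consequently,
$$f(\hat x)-\min_Xf\ge\frac{sH_k}{4\sqrt k}\ge\frac{V\log k}{60T}=\Omega_\alpha\Big(\frac{V\log T}T\Big).$$
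This proves (b). ∎
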